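# Tree Approximation Classes Without Supernodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baraniuk, DeVore, Kyriazis and Yu characterized the functions with a given order of wavelet tree approximation in the space $B_p$, $0<p<\infty$ (which is $L_2$ when $p=2$), by a Lorentz norm of a maximal function of the wavelet coefficients. Their proof rests on a decomposition of the dyadic cubes into extremal subtrees called supernodes. We give a short, self-contained proof of the theorem, for the full range of parameters, which uses only a covering argument and a stopping time argument. It also shows that the maximal function need not be made monotone. The same two arguments recover the optimality in $B_p$ of the trees obtained by thresholding the monotone maximal function.

**AMS subject classification:** 41A25, 41A46, 42B25, 42C40.

**Key Words:** tree approximation, approximation classes, maximal functions, wavelets.

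## 1 Introduction

In tree approximation, a function is approximated by a finite wavelet sum whose index set contains the parent of each of its members. A large coefficient can then be retained only by paying for all of its ancestors. The rate of approximation therefore depends on the positions of the coefficients as well as on their sizes.

Rates of tree approximation on Besov classes were obtained in [CDDD]. Baraniuk, DeVore, Kyriazis and Yu [BDKY] then identified the functions that have a given rate, when the error is the $\ell_p$ norm of the $L_p$ normalized coefficients. Their criterion involves the largest averages of the $p$-th powers of the coefficients over subtrees.

The proof in [BDKY], which is the only earlier one known to us, builds on the supernodes of [BJ], [Ba]. It attaches to each cube a largest subtree of maximal average, and shows that these subtrees are unique and are either nested or disjoint. The maximal ones partition the cubes, and the monotone maximal function is constant on each of them. The cubes are then enumerated supernode by supernode, and the error estimates keep track of the resulting blocks. Another known way to produce optimal trees is penalized pruning [BFOS], [Do]; see [CT] for a comparison of the two methods.

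We show that the characterization requires no optimal tree or subtree. We test the definition of the maximal function against a threshold in two ways. If its value at a cube is above the threshold, then *some* subtree rooted there has a large average, and a greedy selection of such subtrees bounds the error from below. Otherwise *every* subtree rooted there has a small average, and stopping at the largest such cubes bounds the error from above. These two observations replace the five lemmas and five properties of [BDKY, §4], as well as the enumeration by blocks.

Both devices are classical. The selection is the tree form of the interval covering used for the maximal ergodic theorem (see [KP]); tilings by trees appear in ergodic theory in [TZ]. The stopping time is of Calderón–Zygmund type. Summation over the layers between nested thresholded trees is used in [CDDD]. The two error estimates that we reach are counterparts of (6.3) and (6.8) in [BDKY], and we finish, as is done there, with Hardy's inequality. Our contribution is the direct derivation of these estimates from the definitions.

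Section 2 states the results. The characterization is proved in §§3–5. In §6, which is not needed for the characterization, we treat the optimality of thresholding.

## 2 Main results

Let $\mathcal D_+$ be the set of half-open dyadic cubes in $\mathbb R^d$ of side length at most one. All cubes below belong to $\mathcal D_+$, and the symbol $\subset$ allows equality. We fix a compactly supported biorthogonal wavelet system $\psi_I^v,\tilde\psi_I^v$, normalized in $L_2$ (see [CDF]). Here $v\in\{0,1\}^d$, and the value $v=0$, which gives the scaling functions, is used only when $|I|=1$. For $0<p<\infty$ and locally integrable $f$, put

$$A_I(f):=\sum_v\langle f,\tilde\psi_I^v\rangle\psi_I^v,\qquad a_I:=a_{I,p}(f):=|I|^{1/p-1/2}\Big(\sum_v|\langle f,\tilde\psi_I^v\rangle|^p\Big)^{1/p}.$$

The space $B_p$ consists of those $f$ for which $\|f\|_{B_p}^p:=\sum_I a_I^p$ is finite.

A *tree* is a set $\mathcal T\subset\mathcal D_+$, possibly empty, such that $I\in\mathcal T$ and $I\subset J$ imply $J\in\mathcal T$. For $n\ge0$, the error of tree approximation is

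$$t_n:=t_n(f)_p:=\inf\Big\{\|f-S\|_{B_p}:\ S=\sum_{I\in\mathcal T}A_I(S),\ \ \mathcal T\text{ a tree},\ \#\mathcal T\le n\Big\}.$$

A *subtree with root $I$* is a finite set $\mathcal T_I$ of subcubes of $I$ such that $I\in\mathcal T_I$, and such that $K\in\mathcal T_I$ and $K\subset J\subset I$ imply $J\in\mathcal T_I$. The maximal sequences of [BDKY] are

$$\tilde b_I:=\sup_{\mathcal T_I}\Big(\frac1{\#\mathcal T_I}\sum_{K\in\mathcal T_I}a_K^p\Big)^{1/p},\qquad b_I:=\min_{J\supset I}\tilde b_J. \tag{2.1}$$

We write $(\tilde b_n)_{n\ge1}$ and $(b_n)_{n\ge1}$ for their decreasing rearrangements. By (2.1), each of the sets

$$\Lambda_\epsilon:=\{I:\ b_I>\epsilon\},\qquad \epsilon\ge0,$$

is a tree.

For $s>0$, $0<q\le\infty$ and a nonnegative nonincreasing sequence $(x_n)_{n\ge1}$, let

$$|(x_n)|_{s,q}:=\Big(\sum_{n\ge1}\frac{(n^sx_n)^q}{n}\Big)^{1/q}\asymp\big\|(2^{ks}x_{2^k})_{k\ge0}\big\|_{\ell_q}, \tag{2.2}$$

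with $\sup_n n^sx_n$ as the definition when $q=\infty$. The equivalence follows by grouping the terms into dyadic blocks, and its constants depend only on $s$ and $q$. Given $\alpha>0$, set $1/\tau:=\alpha+1/p$. The spaces $\mathcal A_q^\alpha(B_p,tree)$ and $X_{p,q}^\alpha$ consist of the $f\in B_p$ for which, respectively,

$$\|f\|_{\mathcal A_q^\alpha(B_p,tree)}:=|(t_{n-1})|_{\alpha,q}\qquad\text{and}\qquad \|f\|_{X_{p,q}^\alpha}:=\|(b_I)\|_{\ell_{\tau,q}}:=|(b_n)|_{1/\tau,q}$$

are finite.

**Theorem 2.1** *Let $0<p<\infty$, $\alpha>0$ and $0<q\le\infty$. Then $\mathcal A_q^\alpha(B_p,tree)=X_{p,q}^\alpha$. More precisely, for all $f\in B_p$,*

$$\|f\|_{\mathcal A_q^\alpha(B_p,tree)}\asymp\|(b_I)\|_{\ell_{\tau,q}}\asymp\|(\tilde b_I)\|_{\ell_{\tau,q}}, \tag{2.3}$$

*with constants depending only on $\alpha$, $p$ and $q$.*

The first equivalence is the main theorem of [BDKY] (Theorem 2.2 there). The second, which is not stated there, comes with the proof. We also recover Theorem 2.3 of that paper.

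**Theorem 2.2** *Let $0<p<\infty$, $f\in B_p$ and $\epsilon>0$. Then $N:=\#\Lambda_\epsilon$ is finite and*

$$\Big\|f-\sum_{I\in\Lambda_\epsilon}A_I(f)\Big\|_{B_p}=t_N(f)_p.$$

## 3 Notation and remarks on trees

From now on $f\in B_p$ is fixed. For a set $E$ of cubes, we write $c(E):=\sum_{I\in E}a_I^p$. By biorthogonality, the best approximant indexed by a given finite tree $\mathcal T$ is $\sum_{I\in\mathcal T}A_I(f)$. Hence

$$t_n^p=\inf\{c(\mathcal D_+\setminus\mathcal T):\ \mathcal T\text{ a tree},\ \#\mathcal T\le n\}. \tag{3.1}$$

Wavelets play no further role.

**Remark 3.1** *If two subtrees $\mathcal T_I$ and $\mathcal T_J$ have a cube $K$ in common and $|J|\le|I|$, then $J\in\mathcal T_I$.*

Indeed, dyadic cubes that meet are nested, so $K\subset J\subset I$.

## 4 Two properties of the maximal sequences

The first property is a weak type inequality outside a tree.

**Lemma 4.1** *For every finite tree $\mathcal T$ and every $\epsilon>0$,*

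$$\epsilon^p\,\#\{I\notin\mathcal T:\ \tilde b_I>\epsilon\}\le c(\mathcal D_+\setminus\mathcal T). \tag{4.1}$$

**Proof:** Let $F$ be a finite subset of the set on the left. For each $I\in F$, choose a subtree $\mathcal T_I$ with

$$c(\mathcal T_I)>\epsilon^p\,\#\mathcal T_I. \tag{4.2}$$

It is disjoint from $\mathcal T$, because $\mathcal T$ is a tree and $I\notin\mathcal T$. Go through the cubes $I\in F$ from largest to smallest, and keep $\mathcal T_I$ unless $I$ belongs to a subtree that has already been kept. The kept subtrees cover $F$, and they are pairwise disjoint by Remark 3.1. Summing (4.2) over them gives $\epsilon^p\#F\le c(\mathcal D_+\setminus\mathcal T)$. □

Taking $\mathcal T=\emptyset$, we see that only finitely many $\tilde b_I$ exceed any given $\epsilon>0$. Since $b_I\le\tilde b_I$, the tree $\Lambda_\epsilon$ is finite for $\epsilon>0$, both rearrangements are well defined, and $b_n\le\tilde b_n\to0$.

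The second property goes in the opposite direction.

**Lemma 4.2** *For every finite tree $\mathcal T$ and every $\epsilon\ge0$,*

$$c(\mathcal T\setminus\Lambda_\epsilon)\le\epsilon^p\,\#(\mathcal T\setminus\Lambda_\epsilon). \tag{4.3}$$

**Proof:** Consider the maximal cubes $J$ with $\tilde b_J\le\epsilon$. They are pairwise disjoint, and by (2.1) a cube lies outside $\Lambda_\epsilon$ exactly when it is contained in one of them. Thus $\mathcal T\setminus\Lambda_\epsilon$ is the disjoint union of the sets $\Gamma_J:=\{K\in\mathcal T:K\subset J\}$. Each nonempty $\Gamma_J$ is a subtree with root $J$, so $c(\Gamma_J)\le\tilde b_J^p\,\#\Gamma_J\le\epsilon^p\,\#\Gamma_J$. Summing over $J$ gives (4.3). □

## 5 Proof of Theorem 2.1

Since $b_n\le\tilde b_n$, it suffices to prove the two inequalities

$$\|f\|_{\mathcal A_q^\alpha(B_p,tree)}\le C\|(b_I)\|_{\ell_{\tau,q}},\qquad \|(\tilde b_I)\|_{\ell_{\tau,q}}\le C\|f\|_{\mathcal A_q^\alpha(B_p,tree)}. \tag{5.1}$$

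**The direct estimate.** The trees $\Lambda^j:=\{I:b_I>b_{2^j}\}$, $j\ge0$, increase with $j$ and satisfy $\#\Lambda^j<2^j$. If $a_I>0$, then $b_I>0$, because for each $J\supset I$ the chain of cubes from $J$ to $I$ is a subtree with positive average. Since $b_{2^j}\to0$, every such $I$ belongs to some $\Lambda^j$. Therefore (3.1) and Lemma 4.2, applied with $\mathcal T=\Lambda^{j+1}$ and $\epsilon=b_{2^j}$, give

$$t_{2^k-1}^p\le c(\mathcal D_+\setminus\Lambda^k)=\sum_{j\ge k}c(\Lambda^{j+1}\setminus\Lambda^j)\le\sum_{j\ge k}2^{j+1}b_{2^j}^p,\qquad k\ge0. \tag{5.2}$$

What remains is the discrete Hardy inequality, whose proof we include. With $y_j:=2^{j/\tau}b_{2^j}$, (5.2) yields

$$2^{k\alpha}t_{2^k-1}\le\Big(2\sum_{i\ge0}2^{-i\alpha p}y_{k+i}^p\Big)^{1/p}\le C\sup_{i\ge0}2^{-i\alpha/2}y_{k+i}.$$

The $\ell_q$ norm in $k$ of the right side is at most $C\|(y_j)\|_{\ell_q}$. This is clear for $q=\infty$. For $q<\infty$, take $q$-th powers, bound the supremum by the sum over $i$, and sum over $k$ first. By (2.2), this proves the first inequality in (5.1).

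**The inverse estimate.** Let $0\le m<n$, and let $\mathcal T$ be a tree with at most $m$ cubes. If $0<\epsilon<\tilde b_n$, then at least $n-m$ cubes outside $\mathcal T$ satisfy $\tilde b_I>\epsilon$. By Lemma 4.1, $(n-m)\epsilon^p\le c(\mathcal D_+\setminus\mathcal T)$. Letting $\epsilon$ increase to $\tilde b_n$ and using (3.1), we obtain

$$(n-m)\,\tilde b_n^p\le t_m^p, \tag{5.3}$$

which holds trivially when $\tilde b_n=0$. In particular,

$$\tilde b_1\le t_0,\qquad 2^{(k+1)/\tau}\,\tilde b_{2^{k+1}}\le2^{1/\tau}\,2^{k\alpha}t_{2^k-1},\quad k\ge0.$$

Taking $\ell_q$ norms and using (2.2) gives the second inequality in (5.1). This proves Theorem 2.1. □

**Remark 5.1** The constants in (2.3) cannot be taken independent of $q$. Suppose that $a_I=1$ on $N$ unit cubes and $a_I=0$ elsewhere. Then $t_n^p=(N-n)_+$, while $b_n=1$ for $n\le N$ and $b_n=0$ for $n>N$. As $N\to\infty$,

$$\frac{\|f\|^q_{\mathcal A_q^\alpha(B_p,tree)}}{\|f\|^q_{X_{p,q}^\alpha}}\longrightarrow\frac q\tau\int_0^1x^{\alpha q-1}(1-x)^{q/p}\,dx.$$

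The right side tends to $1/(\alpha\tau)>1$ as $q\to0$, so its $q$-th root is unbounded.

## 6 Proof of Theorem 2.2

We saw in §4 that $\Lambda_\epsilon$ is finite. Let $\mathcal T$ be a tree with $\#\mathcal T\le N$. We repeat the selection in the proof of Lemma 4.1 with $F:=\Lambda_\epsilon\setminus\mathcal T$, now choosing each $\mathcal T_I$ with as few cubes as possible subject to (4.2).

We claim that $\mathcal T_I\subset\Lambda_\epsilon$. The argument is a deletion of branches, like the one used for Lemma 4.2 of [BDKY]. Let $J\in\mathcal T_I$, $J\ne I$. The branch $\Gamma:=\{K\in\mathcal T_I:K\subset J\}$ is a subtree with root $J$. It satisfies $c(\Gamma)>\epsilon^p\#\Gamma$, since otherwise $\mathcal T_I\setminus\Gamma$ would be a smaller subtree with root $I$ satisfying (4.2). Thus $\tilde b_J>\epsilon$. We also have $\tilde b_J>\epsilon$ for every $J\supset I$, because $I\in\Lambda_\epsilon$. Any cube containing a member of $\mathcal T_I$ either belongs to $\mathcal T_I$ or contains $I$, so the claim follows.

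The kept subtrees therefore partition $\Lambda_\epsilon\setminus\mathcal T$. Using in turn (4.2), the inequality $\#\mathcal T\le\#\Lambda_\epsilon$ and Lemma 4.2 above, we find

$$c(\Lambda_\epsilon\setminus\mathcal T)\ge\epsilon^p\,\#(\Lambda_\epsilon\setminus\mathcal T)\ge\epsilon^p\,\#(\mathcal T\setminus\Lambda_\epsilon)\ge c(\mathcal T\setminus\Lambda_\epsilon).$$

Hence $c(\Lambda_\epsilon)\ge c(\mathcal T)$, and $\Lambda_\epsilon$ attains the infimum in (3.1) for $n=N$. □
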